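\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\allowdisplaybreaks[1]

\begin{document}

\title{\bf An Uncomputable Capacity Region for Two-User Public
Information Embedding with Independent Covertexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study public watermarking with two embedders, one decoder and a
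memoryless multiple-access attack channel. We construct a single finite
system whose embedding capacity region at zero distortion is not
computable. Its covertexts are independent and uniform on a finite
group, its distortion measures take the values $0$ and $1$, and the
attack multiplies the two stegotexts. The face of maximal sum rate is
determined exactly, and one of its endpoints is Turing equivalent to the
halting problem. Hence no computable formula with auxiliary alphabets of
bounded size describes this region, and no computable sequence of outer
bounds converges to it. The same holds for a deterministic doubly dirty
multiple-access channel with independent states. When the group is part
of the input, the sum capacity cannot be approximated to within any
additive constant. The proofs build on the undecidability theorem of
Bowen, Chapman, Lubotzky and Vidick.
\end{abstract}

\section{Introduction}

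The capacity of a single-user public watermarking system with a fixed
memoryless attack is given by the formula of Gelfand and Pinsker
\cite{GP}. Zhong, Wang, Alajaji and Linder \cite{ZWAL} sought its
two-user counterpart. In their model each embedder sees its own
covertext, the stegotexts enter a multiple-access attack channel, and one
decoder recovers both watermarks. They proved a single-letter inner
bound, and an outer bound whose auxiliary alphabets are unrestricted.
Their bounds differ even for independent covertexts, and they closed by
observing that the outer bound might not be computable.

In this paper we show that the capacity region itself can be
uncomputable, and that this happens already for independent covertexts.
Our main result (Theorem~\ref{th1}) concerns one fixed system with finite
alphabets and a noiseless attack, at distortion levels $(0,0)$. Zero
distortion here confines each stegotext letter to a large set determined
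by the covertext letter, so positive rates are possible. The sum capacity
$C$ is the logarithm of an integer. The largest share of it that can go
to the first embedder is
\[
R^*=C-\log\tfrac43-\theta\log\tfrac32 ,
\]
where $\theta$ is a noncomputable number defined by an extremal problem
on finite graphs. This says more than that no algorithm works for all
systems, since it also excludes formulas tailored to the one system. We
further show that no algorithm approximates the sum capacity of all
systems of this kind to within a constant (Theorem~\ref{th2}).

The main difficulty is to make every good code encode a graph. The
embedders share no randomness and there is only one receiver, so the
outputs of different terminals cannot be checked against each other. A
nearly maximal sum rate tells us only that the product of two independent
random sequences has nearly minimal entropy. We choose a non-abelian
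group for which this one condition enforces any prescribed finite list of
homogeneous linear equations on the empirical distributions of codeword
differences. Suitable equations force the code to contain permutations of
the time indices that obey a prescribed local rule. The theorem of Bowen,
Chapman, Lubotzky and Vidick \cite{BCLV,BCV}, which disproved the
Aldous--Lyons conjecture, shows that such rules can express the halting
problem. Hochman's simulation theorem \cite{Hochman} lets us combine all
instances in one rule.

With independent covertexts the model is a multiple-access channel (MAC)
in which each encoder knows its own state noncausally. Jafar \cite{Jafar}
gave the random binning region for this channel. Philosof and Zamir
\cite{PZ} showed that linear codes beat it on the binary doubly dirty
MAC, and further inner bounds from structured codes appear in
\cite{PP,HSP}. Following Csisz\'ar and K\"orner \cite{CK}, Philosof and
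Zamir took computability as the meaning of a single-letter
characterization, and their result left open whether some other
computable characterization exists. Theorem~\ref{th1} shows that none
does.

Undecidability is known for other models. Li \cite{Li} proved it for
network coding, and Yashfe \cite{Yashfe} for membership in the closed
entropic cone. Wydaeghe \cite{Wyd} constructed a Gaussian relay network
with noncomputable capacity. That paper also reviews recent results for
discrete relay and interference channels, among them a deterministic
interference channel with noncomputable sum capacity. These networks all
have several receiving terminals. The theorem of \cite{BCLV,BCV} was
applied to quantum capacity in \cite{Quantum}.

Section~\ref{sec2} defines the model and states the results.
Theorem~\ref{th1} is proved in Section~\ref{sec3}, and
Section~\ref{sec4} contains concluding remarks. The Appendix gives the
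proof of Theorem~\ref{th2} and the construction of the rule that defines
$\theta$.

\section{Problem Formulation and Main Results}\label{sec2}

Alphabets are finite, logarithms are binary, $h_b$ is the binary entropy
function, and $|g|$ is the number of nonzero letters of a sequence $g$.
Rates are nonnegative throughout.

We use the model of \cite{ZWAL}. The watermarks $W_1,W_2$ are
independent and uniform, and independent of the memoryless covertexts
$(U_1^n,U_2^n)$. Embedder $i$ maps $(W_i,U_i^n)$ to a stegotext $X_i^n$.
The decoder sees only the output $Y^n$ of a memoryless channel
$W_{Y|X_1X_2}$.

\begin{definition}
A pair $(R_1,R_2)$ is achievable at levels $(D_1,D_2)$ if there are codes
with rates at least $R_1$ and $R_2$ whose average error probability tends
to zero and which satisfy
$\limsup_n\frac1n\sum_t\E\, d_i(U_{it},X_{it})\le D_i$ for $i=1,2$. The
closure of the set of achievable pairs is denoted by $\cR(D_1,D_2)$.
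\end{definition}

\begin{definition}
A \emph{group system} is given by a finite group $G$, subgroups $K_1,K_2$
of equal order, and a set $\Gamma\subset G$ of \emph{prohibited} letters
that contains no left coset of $K_1$. All alphabets equal $G$. The
covertexts are independent and uniform, the attack is $Y=X_1X_2$, and
\[
d_1(u,x)=\ind\{x\notin uK_1\setminus\Gamma\},\qquad
d_2(u,x)=\ind\{x\notin K_2u\}.
\]
We write $C=\log|K_1|$ and $\cR=\cR(0,0)$.
\end{definition}

A real number is \emph{upper} (\emph{lower}) \emph{semicomputable} if it
is the limit of a computable nonincreasing (nondecreasing) sequence of
rationals. It is computable if it is both.

\begin{theorem}[A fixed system]\label{th1}
There are a group system and a number $R^*\in(0,C)$ such that
\[
\{R_1\le R^*,\ R_1+R_2\le C\}\ \subseteq\ \cR\ \subseteq\ \{R_1+R_2\le C\},
\]
and $(r,C-r)\in\cR$ if and only if $0\le r\le R^*$. The number $R^*$ is
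lower semicomputable, is not upper semicomputable, and is Turing
equivalent to the halting problem.
\end{theorem}

Call a subset of the plane \emph{effectively closed} if its complement is
the union of a computable list of open rational rectangles.

\begin{corollary}\label{cor}
The region $\cR$ of Theorem~\ref{th1} is not effectively closed. In
particular, no algorithm approximates it to arbitrary precision in
Hausdorff distance. It is not of the form
\begin{equation}\label{formula}
\{(R_1,R_2):\ \Psi_j(R_1,R_2,P)\le0,\ j=1,\dots,m,\ \mbox{for some }P\},
\end{equation}
where $P$ ranges over the distributions on a fixed finite set and the
$\Psi_j$ are computable functions. Nor is it the intersection of a
computable sequence of such sets.
\end{corollary}

\begin{proof}
If $\cR$ were effectively closed, we could list the rationals
$r\in[0,C)$ with $(r,C-r)\notin\cR$. These are the rationals in
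$(R^*,C)$, so $R^*$ would be upper semicomputable. A compact set that can
be approximated to arbitrary precision is effectively closed. So is the
set (\ref{formula}), because $\min_P\max_j\Psi_j$ is a computable
function of the rates, and so is a computable intersection of such sets.
\end{proof}

The form (\ref{formula}) covers the usual single-letter and
finite-letter expressions with cardinality bounds, including Markov
conditions, distortion constraints and time sharing.

\begin{theorem}[No constant-gap approximation]\label{th2}
There is an algorithm that, given a Turing machine and an integer
$k\ge1$, outputs a group system with $\Gamma=\emptyset$ and the following
property. If the machine halts, then $\cR=\{R_1+R_2\le C\}$. Otherwise
$\cR\subseteq\{R_1+R_2\le C-k\}$.
\end{theorem}

\begin{remark}
For $\Gamma=\emptyset$, embedding without distortion is the same as
coding for the doubly dirty MAC
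\[
Y=U_1\,k_1\,k_2\,U_2
\]
with inputs $k_i\in K_i$ and independent uniform states $U_i$. For
general $\Gamma$, let the channel first replace a prohibited $U_1k_1$ by a
fixed permitted element of its coset. The codes we construct have
distortion exactly zero. Both theorems therefore hold for deterministic
state-dependent MACs with independent states and no cost constraint.
\end{remark}

\begin{remark}
Theorem~\ref{th2} survives a little distortion and noise. Let
$D_1=D_2=D\le1/6$, and let the attack replace each product by a uniform
letter with probability $D$. Correcting the distorted letters and
removing the noise changes a fraction at most $3D+o(1)$ of the output on
average. By Fano's inequality this changes $\frac1nI(W_1,W_2;Y^n)$ by at
most $h_b(3D)+3D\log|G|+o(1)$. For distortion-free embedders this
normalized information is an achievable sum rate in either system. So the
two sum capacities differ by at most $h_b(3D)+3D\log|G|$, and for a small
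rational $D>0$, computed from $G$, a gap of $k-1$ bits remains.
\end{remark}

\begin{remark}
The outer bound of \cite[Theorem~2]{ZWAL} does have a description with
bounded alphabets. Put $T_1=T_2=(T,V)$ there, with $V$ independent of
everything else. The two individual rate bounds become
$H(T_i|U_i)\ge H(V)$ and are inactive when $H(V)$ is large. What remains
is $R_1+R_2\le\max[I(T;Y)-I(T;U_1,U_2)]$, the Gelfand--Pinsker bound for
cooperating embedders, to which the support lemma applies.
\end{remark}

\noindent{\bf Example}\ \ Let $G=H\times H$, $K_1=1\times H$,
$K_2=H\times1$ and $\Gamma=\emptyset$. The graph of any automorphism of
$H^n$ is a subgroup that meets each coset of $K_1^n$ and of $K_2^n$ once.
By the argument in Section~\ref{sec:code}, its cosets achieve the sum
rate $C$. For $H=\Z_2$ the automorphism can be any invertible matrix. For
the symmetric group on three letters it must be a permutation of the $n$
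coordinates followed by conjugations. Non-commutativity thus puts a
permutation of the time indices into the code. Our construction exploits
this effect for arbitrary codes.

\section{Proof of Theorem \ref{th1}}\label{sec3}

We begin with the tools. For random variables (RVs) $Z,Z'$ in a finite
abelian group, the Ruzsa distance is
$d(Z;Z')=H(Z-Z')-\frac12H(Z)-\frac12H(Z')$, evaluated on independent
copies. It depends only on the two laws. It is nonnegative, symmetric,
and unchanged when one automorphism is applied to both arguments.

\begin{lemma}\label{facts}
\begin{enumerate}
\item \emph{\cite{Ruzsa,Tao}} $d(Z;Z'')\le d(Z;Z')+d(Z';Z'')$.
\item \emph{\cite{KV}} For independent RVs,
$H(Z+Z'+Z'')\le H(Z+Z')+H(Z+Z'')-H(Z)$.
\item \emph{\cite{Marton}} A RV on $E^n$, $E$ finite, with entropy at
least $n(\log|E|-\delta)$ can be coupled with a uniform RV at expected
Hamming distance at most $n\sqrt\delta$.
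\end{enumerate}
\end{lemma}

\begin{definition}
A \emph{rule} $\sT$ consists of a nonempty finite set of generators, a
finite label set $\cL$, a set $\cL_*\subseteq\cL$ of marked labels, a
radius $r\ge1$, and a list of admissible patterns. Let $\cW$ be the set
of reduced words of length at most $r$ in the generators and their
inverses, including the empty word $1$. A \emph{configuration} on a
nonempty finite set $\Omega$ is a permutation of $\Omega$ for each
generator, together with a labeling $\ell:\Omega\to\cL$. The
\emph{pattern} at $t\in\Omega$ is $(\ell(wt),\ind\{wt=t\})_{w\in\cW}$.
The point $t$ is \emph{good} if its pattern is admissible and \emph{bad}
otherwise. It is \emph{marked} if $\ell(t)\in\cL_*$.

Let $\beta(\sT)$ be the infimum of the fraction of bad points over all
configurations. If $\beta(\sT)=0$, let
\[
\theta(\sT)=\lim_{\epsilon\downarrow0}\ \inf\{\mbox{fraction of marked
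points}:\ \mbox{fraction of bad points}\le\epsilon\}.
\]
A rule with only one label is called \emph{unlabeled}.
\end{definition}

\begin{lemma}[{\cite[Theorems 7.3 and 7.4]{BCLV}, \cite[Theorem 2.31]{BCV}}]
\label{AL}
There is an algorithm that maps a Turing machine to an unlabeled rule
$\sT$ and a rational $\gamma>0$ such that some configuration has no bad
point if the machine halts, and $\beta(\sT)\ge\gamma$ if it does not.
\end{lemma}

The cited papers speak of subgroup tests; see also
\cite[Proposition~2]{Quantum}. To obtain a rule from a test, call a point
good when its stabilizer passes every challenge of positive probability.
From Lemma~\ref{AL} we deduce the following in Appendix~\ref{appB}.

\begin{proposition}\label{univ}
There is a rule with $\beta(\sT)=0$ and $\cL_*\ne\emptyset$ for which
$\theta(\sT)$ is upper semicomputable, is not lower semicomputable, and
is Turing equivalent to the halting problem.
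\end{proposition}

\subsection{Outline of Proof}

For any rule with $\beta(\sT)=0$ and $\cL_*\neq\emptyset$ we construct a
group system whose region is as described in Theorem~\ref{th1}, with
\begin{equation}\label{Rstar}
R^*=C-\log\tfrac43-\theta(\sT)\log\tfrac32 .
\end{equation}
The theorem then follows from Proposition~\ref{univ}.

Section~\ref{sec:sys} translates the rule into equations on binary
vectors and builds these equations into a group.
Section~\ref{sec:code} turns a configuration into a code.
Section~\ref{sec:ent} shows that any code with sum rate near $C$ yields
many approximate solutions of the equations, and Section~\ref{sec:conf}
recovers a configuration from them. Section~\ref{sec:R1} shows that each
marked point costs Embedder~1 an extra $\log\frac32$ bits.

The constants in $O(\cdot)$ depend only on the rule and are computable
from it. The symbol $\eta$ stands for a quantity that is computable from
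the rule and a parameter $\delta\in(0,1)$, does not depend on $n$, and
tends to zero with $\delta$. Its value may change from line to line.

\subsection{Construction of the System}\label{sec:sys}

\textit{Simplifying the rule.} We may assume that there are sets
$\mathcal P\subseteq\cL^{\cW}$ and $\mathrm{Fix}(l)\subseteq\cW$,
$l\in\cL$, such that $t$ is good if and only if
\begin{equation}\label{simple}
(\ell(wt))_{w\in\cW}\in\mathcal P\quad\mbox{and}\quad
wt=t\ \mbox{ for all } w\in\mathrm{Fix}(\ell(t)).
\end{equation}
To arrange this, let a new label consist of a claimed pattern and one of
$|\cW|$ colors. The old label of a point, and hence its mark, is read
from the claim at $w=1$. Require at $t$ that the claimed pattern be
admissible, that it give the old label of every $wt$ correctly, that $t$
and $wt$ have different colors when it claims $wt\ne t$, and that $wt=t$
when it claims so. At a point that meets these requirements the claim is
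true. Conversely, any old configuration can be labeled by its true
patterns and a proper coloring of the graph with edges $\{t,wt\}$,
$wt\neq t$, whose degrees are less than $|\cW|$. Thus $\beta$, $\theta$
and the existence of a configuration without bad points are unchanged.

\medskip
\textit{The equations.} Let $A$ be the binary vector space of tuples
\[
a=\bigl((q^w,f^w)_{w\in\cW},\,o\bigr),\qquad q^w\in\F_2^{\cL},\quad
f^w,o\in\F_2 .
\]
Let $e^1(a)$ be the sum of all entries of $q^1$, and let $c(a)$ be the
sum of its entries at marked labels. Put $E=\F_2^2$ and
$\lambda a=(e^1,f^1)\in E$. Write $\langle l\rangle$ for the unit vector
of the label $l$. Call $a$ \emph{legal} if
\begin{enumerate}
\item $o=0$, and $q^1$ is zero or a unit vector;
\item if $q^w=\langle l_w\rangle$ for all $w$, then
$(l_w)_w\in\mathcal P$;
\item if $q^1=\langle l\rangle$, then $f^w=f^1$ for all
$w\in\mathrm{Fix}(l)$.
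\end{enumerate}
Let $F_1$ be the indicator of the illegal elements. Let $F_2,\dots,F_m$
be the functions
\begin{equation}\label{types}
a\mapsto\ind\{(q^v,f^1)=\omega\}-\ind\{(q^{vw},f^w)=\omega\},
\qquad v,w,vw\in\cW,\quad \omega\in\F_2^{\cL}\times\F_2 .
\end{equation}
All of them vanish at $0$. For $g\in A^n$ put
$F_i(g)=\sum_tF_i(g_t)$, and define the \emph{imbalance}
$F^*(g)=\max_i|F_i(g)|$. Linear maps act on sequences letter by letter.
With $\kappa=2|\cW|+1$ we have
\begin{equation}\label{dom}
F^*(g+g')\le F^*(g)+2|g'|,\qquad
|g|\le\kappa\bigl(|\lambda g|+F^*(g)\bigr).
\end{equation}
For the second inequality, note that at most $|\lambda g|+F^*(g)$ letters
have $(q^1,f^1)\ne0$. By (\ref{types}) with $v=1$ and $\omega=0$, at most
$|\lambda g|+2F^*(g)$ letters have $(q^w,f^w)\neq0$. At most $F^*(g)$
letters have $o=1$.

A configuration on $\{1,\dots,n\}$ defines a linear map
$\phi:E^n\to A^n$ by
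\begin{equation}\label{phi}
\phi(e,f)_t=\bigl((e_{wt}\langle\ell(wt)\rangle,\ f_{wt})_{w\in\cW},\,0\bigr),
\qquad e,f\in\F_2^n .
\end{equation}
It satisfies $\lambda\phi=\id$. The pair $(q^{vw},f^w)$ at $t$ equals the
pair $(q^v,f^1)$ at $wt$, so $F_i(\phi(u))=0$ for $i\ge2$ and all
$u\in E^n$. By (\ref{simple}), $\phi(u)_t$ is legal whenever $t$ is good.
If $t$ is bad and $\bar1$ is the all-ones vector, then $\phi(\bar1,f)_t$
is illegal for at least half of all $f$.

\medskip
\textit{The group.} Choose distinct primes $p_1,\dots,p_m$ with
\begin{equation}\label{primes}
\log p_i\ge36\kappa\dim A,
\end{equation}
and let $\Pi$ be their product. For each linear form $\chi:A\to\F_2$ let
$\hat F_i(\chi)=\sum_aF_i(a)(-1)^{\chi(a)}$, which is an integer. For each
$i$ and $\chi$ take $|\hat F_i(\chi)|$ copies of $\Z_{p_i}$, called
\emph{coordinates} with modulus $p_i$ and form $\chi$. Let $B_1$ be the
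direct sum of the coordinates with $\hat F_i(\chi)<0$, let $B_2$ be that
of the coordinates with $\hat F_i(\chi)>0$, and let $B=B_1\oplus B_2$. We
write $b=(b^{(1)},b^{(2)})$. Let $S_a$ be the automorphism of $B$ that
multiplies each coordinate with form $\chi$ by $(-1)^{\chi(a)}$.

Fourier inversion gives
$\sum_\chi\hat F_i(\chi)(-1)^{\chi(a)}=|A|F_i(a)$. Taking $a=0$ shows that
$B_1$ and $B_2$ have equally many coordinates of each modulus. If $S_g$,
$g\in A^n$, negates $n_j$ coordinates of modulus $p_i$ in $B_j^n$, it
follows that
\begin{equation}\label{count}
n_1-n_2=\tfrac12|A|\,F_i(g).
\end{equation}
Now let $G=B\rtimes A$, with product $(b,a)(b',a')=(b+S_ab',\,a+a')$, and
let
\[
K_1=B_2\rtimes\ker\lambda,\qquad K_2=B_1\rtimes\ker\lambda,\qquad
\Gamma=\{(b,a):c(a)=o(a)=1\}.
\]
The left coset $(b,a)K_1$ is identified by $(b^{(1)},\lambda a)$, and the
right coset $K_2(b,a)$ by $(S_ab^{(2)},\lambda a)$. Every left coset
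contains an element with $o=0$, so this is a group system. Since
$C\ge\dim\ker\lambda\ge2$, the number (\ref{Rstar}) lies in $(0,C)$. For
block length $n$ we write
\[
\Lambda=n\log|B_1|=n\log|B_2|,\qquad J=\Lambda+2n=n(\log|G|-C).
\]

\subsection{Code Design}\label{sec:code}

Take a configuration on $n$ points with $k$ bad points and marked set
$T_*$. Let $V=\phi(E^n)$.

\medskip
\textit{A subgroup.} A coordinate of $B^n$ at time $t$ with form $\chi$
induces the linear form $g\mapsto\chi(g_t)$ on $V$. Pair off as many
coordinates of $B_1^n$ as possible with coordinates of $B_2^n$ that have
the same modulus and induce the same form. For modulus $p_i$ and a form
$\pi$ on $V$, the excess of $B_2^n$ over $B_1^n$ is the coefficient of
$(-1)^{\pi}$ in the Fourier expansion of $g\mapsto|A|F_i(g)$ on $V$. For
$i\ge2$ this function is zero. For $i=1$ the term $F_1(g_t)$ vanishes on
$V$ for each good $t$, so only bad times contribute. Hence $O(k)$
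coordinates remain unpaired.

Let $B_0\subseteq B^n$ consist of the vectors that agree on paired
coordinates. It is invariant under $S_g$ for $g\in V$, and it projects
onto both $B_1^n$ and $B_2^n$. So $N=B_0\rtimes V$ is a subgroup of $G^n$
with
\[
NK_1^n=K_2^nN=G^n,\qquad \log|N|\le J+O(k).
\]

\textit{Embedders.} We use $N$ in the way a linear code is used in
\cite{PZ}. Let $\mathcal G$ be the set of $(b,a)\in G^n$ with $o(a_t)=0$
for $t\in T_*$ and $(c(a_t),o(a_t))\ne(1,1)$ for $t\notin T_*$. Its
elements have no prohibited letter. On $V$ the form $o$ vanishes at all
times and $c$ vanishes at unmarked times, so $\mathcal G$ is a union of
left cosets of $N$. Also
\[
|\mathcal G|=|G|^n\,2^{-|T_*|}(3/4)^{n-|T_*|}.
\]
Given $x\in\mathcal G$ and the covertext $u_1$, Embedder~1 sends an
element of $xN\cap u_1K_1^n$. Given $x'\in G^n$ and $u_2$, Embedder~2
sends an element of $Nx'\cap K_2^nu_2$. Both sets are nonempty, both
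distortions are zero, and the output $Y^n$ lies in $xNx'$.

\medskip
\textit{Rates.} Over successive blocks this is an ordinary memoryless MAC
with inputs $x,x'$. Take them independent and uniform. The pair
$(Y^n,x')$ determines $xN$, and $(Y^n,x)$ determines $Nx'$. Therefore
\[
I(x;Y^n|x')\ge\log\frac{|\mathcal G|}{|N|},\qquad
I(x,x';Y^n)\ge I(x';Y^n|x)\ge\log\frac{|G|^n}{|N|}.
\]
By the MAC coding theorem \cite{CK}, $\cR$ contains all pairs with
\[
R_1\le C-\log\tfrac43-\tfrac{|T_*|}{n}\log\tfrac32-O(k/n),\qquad
R_1+R_2\le C-O(k/n).
\]
Letting $k/n\to0$ and $|T_*|/n\to\theta(\sT)$ proves the first inclusion
of Theorem~\ref{th1}.

\subsection{Bounding the Imbalance}\label{sec:ent}

A \emph{$\delta$-scheme} consists of RVs $W$ and $X,X'\in G^n$ such that
$(W,X)$ is independent of $X'$, the coset $XK_1^n$ is uniform and
independent of $W$, the coset $K_2^nX'$ is uniform, $X$ has no prohibited
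letter, and
\[
H(XX'|W)\le J+\delta n .
\]

\begin{lemma}\label{fano}
Every $(R_1,R_2)\in\cR$ satisfies $R_1+R_2\le C$. If
$R_1+R_2>C-\delta$, there is a $\delta$-scheme with
$H(X)\ge J+n(R_1-\delta)$.
\end{lemma}

\begin{proof}
Take codes for an achievable pair $(R_1',R_2')$ close to $(R_1,R_2)$. Let
each embedder replace every distorted letter by an undistorted one. This
changes $o(n)$ letters on average, and so changes the relevant mutual
informations by $o(n)$. By Fano's inequality the new stegotexts $X,X'$
satisfy
\[
I(W_1,W_2;XX')\ge n(R_1'+R_2')-o(n),\qquad I(W_1;X)\ge nR_1'-o(n).
\]
Their cosets are those of the covertexts. Hence
\[
J\le H(X|W_1)\le H(XX'|W_1,W_2)\le J+n(C-R_1'-R_2')+o(n).
\]
This proves the first claim. For the second, take $n$ large, put $W=W_1$,
and fix the value of $W_2$ that minimizes the conditional entropy of
$XX'$.
\end{proof}

The next lemma is the core of the proof. A function $\rho$ on $A^n$ is
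\emph{subadditive} if $\rho(g+g')\le\rho(g)+\rho(g')$ for all $g,g'$.

\begin{lemma}\label{key}
Consider a $\delta$-scheme and write $X=(b,a)$. There are a subadditive
function $\rho\ge F^*$ on $A^n$ and a RV $\tilde a$, with the same law as
$a$ and jointly distributed with it, such that
\begin{enumerate}
\item $\E\rho(a+\tilde a)\le\eta n$ and
$H(\lambda\tilde a|a)\ge(2-\delta)n$;
\item for every $u\in E^n$ there is $\psi(u)\in A^n$ with
$\lambda\psi(u)=u$ and $\rho(\psi(u))\le\eta n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: entropies.} Write $X'=(b',a')$ and $Y=XX'=(y,s)$, where
$y=b+S_ab'$ and $s=a+a'$. Put
\[
\Delta=H(Y|W)-J\in[0,\delta n],\qquad \xi=H(s|W)-2n,\qquad L=\Lambda-\xi .
\]
Both $H(a|W)$ and $H(a')$ lie between $2n$ and $H(s|W)=J-L$. Thus
$\xi\ge0$, and the uniformity of the two cosets gives
\begin{equation}\label{e1}
H(b^{(1)}|W,a)\ge L,\qquad H(b'^{(2)}|a')\ge L .
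\end{equation}
Since $b$ and $b'$ are independent given $(W,a,a')$,
\begin{equation}\label{e2}
L\ \le\ H(b|W,a),\ H(b'|a')\ \le\ H(y|W,a,a')\ \le\ H(y|W,s)=L+\Delta .
\end{equation}
In particular $H(a|W)\ge J-L-\Delta=2n+\xi-\Delta$. Also
$I(X;Y|W)=H(Y|W)-H(X')\le\Delta$.

As in the entropic Balog--Szemer\'edi--Gowers lemma \cite{Tao}, let
$\tilde a$ be a conditionally independent copy of $a$ given $(W,Y)$. Then
$H(\tilde a|a)\ge H(a|W,Y)\ge H(a|W)-\Delta$, and likewise for
$\lambda\tilde a$. So
\begin{equation}\label{e3}
H(\tilde a|a)\ge2n+\xi-2\Delta,\qquad H(\lambda\tilde a|a)\ge2n-\Delta .
\end{equation}

\textit{Step 2: a nearly invariant law on $B^n$.} Let $(b'',a'')$ be a
copy of $X'$ independent of everything else, and let $Z_\alpha$ have the
law of $b''$ given $a''=\alpha$. Let $\Theta=(W,s,a,\tilde a)$, and let
$\nu_\Theta$ be the law of $-y$ given $\Theta$. As $\Theta$ determines
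$a'$, Lemma~\ref{facts}(2) and (\ref{e2}) give
\begin{align*}
H(y+S_ab''|\Theta,a'')&\le H(b+S_ab'+S_ab''|W,a,a',a'')\\
&\le2H(y|W,a,a')-H(b|W,a)\le L+2\Delta .
\end{align*}
By conditional independence and (\ref{e2}),
$I(a,\tilde a;y|W,s)\le2I(a;y|W,s)\le2\Delta$. So
$H(y|\Theta)\ge L-\Delta$, and
\[
\E\,d(\nu_\Theta;S_aZ_{a''})\le L+2\Delta-\tfrac12(L-\Delta)-\tfrac12L
=\tfrac52\Delta .
\]
The law of $(W,Y,a,\tilde a)$ is symmetric in $a$ and $\tilde a$, so the
same bound holds with $S_{\tilde a}$. The triangle inequality now yields
\begin{equation}\label{e4}
\E\,d(Z_{a''};S_{a+\tilde a}Z_{a''})\le5\Delta .
\end{equation}

For a RV $Z$ on $B^n$ define
\[
\zeta(Z)=2\Lambda-H(Z^{(1)})-H(Z^{(2)})+H(Z|Z^{(2)})\ge0 .
\]
By (\ref{e2}),
\[
H(y^{(1)}|W,a,a')-H(b'^{(1)}|a')=I(b;y^{(1)}|W,a,a')\le I(b;y|W,a,a')\le\Delta .
\]
The first entropy here is at least $L$ by (\ref{e1}), so
$H(b'^{(1)}|a')\ge L-\Delta$. Together with (\ref{e1}) and (\ref{e2}) this
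gives $\E\zeta(Z_{a''})\le2\xi+2\Delta$. By (\ref{e4}) and Markov's
inequality we can fix $Z=Z_\alpha$ such that, with
$\rho_0(g)=d(Z;S_gZ)$,
\begin{equation}\label{e5}
\E\rho_0(a+\tilde a)\le15\Delta,\qquad \zeta(Z)\le6\xi+6\Delta .
\end{equation}
The function $\rho_0$ is subadditive by the triangle inequality. In
particular $\rho_0(0)\le2\rho_0(g)$ for every $g$.

\medskip
\textit{Step 3: invariance implies balance.} Let $Z',Z''$ be independent
copies of $Z$. For an endomorphism $T$ of $B^n$ let
\[
\tau(T)=I(Z;Z'-TZ)=H(Z'-TZ)-H(Z).
\]
Thus $\tau(0)=0$ and $\tau(S_g)=\rho_0(g)$. The RVs $Z'-TZ$ and $Z''-T'Z$
are independent given $Z$, so
\begin{align*}
\tau(T)+\tau(T')&\ge I\bigl(Z;Z'-Z''-(T-T')Z\bigr)\\
&\ge H\bigl(Z'-(T-T')Z\bigr)-H(Z'-Z'')=\tau(T-T')-\tau(\id).
\end{align*}
(This is a form of the usual estimate for sums of dilates; compare
\cite{GGMT}.) It gives $\tau(S_g-\id)\le5\rho_0(g)$, and then
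$\tau(j(\id-S_g))\le7j\rho_0(g)$ by induction on $j$.

Fix $i$, and choose $j\le\Pi$ divisible by all the other primes with
$2j\equiv1\pmod{p_i}$. Then $j(\id-S_g)$ is the projection $P_Q$ onto the
set $Q$ of coordinates of modulus $p_i$ that $S_g$ negates. By the chain
rule,
\[
H(Z'-P_QZ)=H(Z'_{Q^c})+H(Z'_Q-Z_Q|Z'_{Q^c})\ge H(Z_{Q^c})+H(Z_Q).
\]
With $n_1,n_2$ as in (\ref{count}), we have
\[
H(Z_{Q^c})\ge H(Z^{(1)})-n_1\log p_i,\qquad
H(Z_Q)\ge H(Z^{(2)})-\Lambda+n_2\log p_i .
\]
Since $H(Z)\le\Lambda+H(Z|Z^{(2)})$, we get
$\tau(P_Q)\ge(n_2-n_1)\log p_i-\zeta(Z)$. Exchanging the indices $1$ and
$2$ in the last display gives the same bound with $n_1-n_2$. By
(\ref{primes}), (\ref{count}) and (\ref{e5}),
\begin{equation}\label{e6}
36\kappa\dim A\cdot F^*(g)\le7\Pi\rho_0(g)+6\xi+6\Delta
\qquad\mbox{for all }g\in A^n .
\end{equation}

\textit{Step 4: $\xi$ is small.} The point is that the term $6\xi$ in
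(\ref{e6}) does not grow when $g$ is a long sum. Let $g_1=a+\tilde a$, and
let $g_2$ be a conditionally independent copy of $g_1$ given
$\lambda g_1$. Then $g=g_1+g_2$ satisfies $\lambda g=0$, and by
(\ref{e3}),
\[
H(g)\ge H(g_1|\lambda g_1)\ge H(\tilde a|a)-2n\ge\xi-2\Delta .
\]
Each of the $n\dim A$ bits of $g$ is a sum of two conditionally i.i.d.\
bits, so it equals $1$ with some probability $p\le1/2$. Let $g^{(k)}$ be
the sum of $k\ge2$ independent copies of $g$. The corresponding bit of
$g^{(k)}$ equals $1$ with probability $p'=\frac12(1-(1-2p)^k)$, which
exceeds $1/3$ if $p\ge1/k$. Hence $h_b(p)\le3p'+h_b(1/k)$. Sum over the
bits, and use (\ref{dom}), (\ref{e6}) and
$\E\rho_0(g^{(k)})\le30k\Delta$. This gives
\begin{align*}
\xi-2\Delta&\le3\kappa\dim A\cdot\E F^*(g^{(k)})+n\dim A\cdot h_b(1/k)\\
&\le\tfrac1{12}(210\Pi k\Delta+6\xi+6\Delta)+n\dim A\cdot h_b(1/k).
\end{align*}
So $\xi\le(35\Pi k+5)\Delta+2n\dim A\cdot h_b(1/k)$. With
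$k=\lceil\delta^{-1/2}\rceil$ we obtain $\xi\le\eta n$.

\medskip
\textit{Step 5: conclusion.} Define
\[
\rho(g)=\min_{g'\in A^n}\bigl[7\Pi\rho_0(g+g')+2|g'|\bigr]+6\xi+6\Delta .
\]
This function is subadditive, and $\rho\ge F^*$ by (\ref{dom}) and
(\ref{e6}). Part~1 follows from (\ref{e3}), (\ref{e5}) and Step~4.

The function $\bar\rho(u)=\min\{\rho(g):\lambda g=u\}$ is subadditive and
changes by at most $2$ when one letter of $u$ changes. The RV
$\lambda(a+\tilde a)$ has entropy at least $(2-\delta)n$. By Part~1 and
Lemma~\ref{facts}(3), $\E\bar\rho(u')\le\eta n$ for uniform $u'$. Hence
$\bar\rho(u)\le\E[\bar\rho(u')+\bar\rho(u+u')]\le2\eta n$ for every $u$,
which is Part~2.
\end{proof}

\subsection{Recovering a Configuration}\label{sec:conf}

\begin{lemma}\label{rigid}
In the setting of Lemma~\ref{key}, there is a configuration on
$\{1,\dots,n\}$ with $O(\eta n)$ bad points whose map $\phi$ satisfies
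$|g+\phi(\lambda g)|\le\kappa\rho(g)+O(\eta n)$ for all $g\in A^n$.
\end{lemma}

\begin{proof}
Write $\approx$ for Hamming distance $O(\eta n)$, uniformly in all
arguments. The sum $\psi(u)+\psi(u')+\psi(u+u')$ lies in the kernel of
$\lambda$ and has imbalance at most $3\eta n$. By (\ref{dom}),
\begin{equation}\label{add}
\psi(u+u')\approx\psi(u)+\psi(u').
\end{equation}
Since $F^*(\psi(u))\le\eta n$, the sequence $\psi(u)$ has at most
$\eta n$ illegal letters. Moreover, by (\ref{types}),
\begin{quote}
$(*)$\ \ each value occurs equally often, up to $\eta n$, in the
components $(q^v,f^1)$ and $(q^{vw},f^w)$ of $\psi(u)$.
\end{quote}
Taking $v=1$, we see that the components $f^w$ and $q^w$ of $\psi(e,f)$
have weights $|f|+O(\eta n)$ and $|e|+O(\eta n)$. Let $\Phi_w(f)$ be the
component $f^w$ of $\psi(0,f)$, and let $\Xi_w(e)$ be the component $q^w$
of $\psi(e,0)$. By (\ref{add}), in $\psi(e,f)$ we have
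$f^w\approx\Phi_w(f)$ and $q^w\approx\Xi_w(e)$.

\medskip
\textit{Permutations.} The map $\Phi=\Phi_w$ is nearly additive and nearly
preserves weight. We show that it is close to a coordinate permutation, a
robust case of MacWilliams' equivalence theorem. We first use the Fourier
analysis of the linearity test \cite{BLR,BCHKS}. For
$k_t(f)=(-1)^{\Phi(f)_t}$ and independent uniform $f,f'$,
\[
\E[k_t(f)k_t(f')k_t(f+f')]=\sum_{Q}\hat k_t(Q)^3\le\max_Q\hat k_t(Q),
\]
where $\hat k_t(Q)=\E[k_t(f)(-1)^{\sum_{j\in Q}f_j}]$ and
$Q\subseteq\{1,\dots,n\}$. Let $Q_t$ attain the maximum, and put
$\Phi'(f)_t=\sum_{j\in Q_t}f_j$. Summing over $t$ gives
$\E|\Phi(f)+\Phi'(f)|=O(\eta n)$. Averaging
$\Phi(f)\approx\Phi(f')+\Phi(f+f')$ over $f'$ then gives
$\Phi(f)\approx\Phi'(f)$ for every $f$. So $|\Phi'(f)|=|f|+O(\eta n)$ for
every $f$.

A uniform $f$ shows that $O(\eta n)$ of the $Q_t$ are empty. If the bits
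of $f$ are i.i.d.\ with mean $1/4$, then $\Phi'(f)_t$ has mean $1/4$ for
$|Q_t|=1$ and at least $3/8$ for $|Q_t|\ge2$. So all but $O(\eta n)$ of the
$Q_t$ are singletons. Taking for $f$ the indicator of the indices that
occur in no singleton shows that there are $O(\eta n)$ such indices.
Hence there is a permutation $\sigma_w$ with
\[
\Phi_w(f)\approx f\circ\sigma_w\quad\mbox{for all }f,
\]
and we may take $\sigma_1=\id$.

\medskip
\textit{Composition.} Fix $e$, a label $l$, and $v,w,vw\in\cW$. Let $f$ be
the sequence of $l$-th entries of $\Xi_v(e)$. In $\psi(e,f)$, the $l$-th
entry of $q^v$ equals $f^1$ at all but $O(\eta n)$ times. By $(*)$ the
same is true of the $l$-th entry of $q^{vw}$ and $f^w$. As $l$ is
arbitrary,
\begin{equation}\label{comp}
\Xi_{vw}(e)\approx\Xi_v(e)\circ\sigma_w .
\end{equation}
The entries of $\Xi_1(e)_t$ sum to $e_t$. So (\ref{comp}) gives
$e\circ\sigma_{vw}\approx e\circ\sigma_v\circ\sigma_w$ for all $e$, and a
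uniform $e$ shows that $\sigma_{vw}\approx\sigma_v\sigma_w$. Let each
generator $s$ act by $\sigma_s$. Then $\sigma_{s^{-1}}\approx\sigma_s^{-1}$,
and by induction on the length of $w$, $\sigma_w(t)=wt$ for all but
$O(\eta n)$ points $t$.

\medskip
\textit{Labels.} At every legal letter of $\psi(\bar1,0)$, the vector
$\Xi_1(\bar1)_t$ is a unit vector $\langle\ell(t)\rangle$. This defines
$\ell(t)$, and we label the other points arbitrarily. At legal letters,
$\Xi_1(e)_t=0$ whenever $e_t=0$. Applying this to $e$ and to $\bar1+e$,
and using $\Xi_1(e)+\Xi_1(\bar1+e)\approx\Xi_1(\bar1)$, we find
$\Xi_1(e)\approx(e_t\langle\ell(t)\rangle)_t$. Together with (\ref{comp})
for $v=1$, and $o=0$ at legal letters, this proves
$\psi(u)\approx\phi(u)$ for all $u$.

Thus $\phi(\bar1,f)$ has $O(\eta n)$ illegal letters for every $f$. A bad
point gives an illegal letter for at least half of all $f$, so there are
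$O(\eta n)$ bad points. Finally, (\ref{dom}) gives
$|g+\psi(\lambda g)|\le\kappa(\rho(g)+\eta n)$.
\end{proof}

\subsection{Bounding $R_1$}\label{sec:R1}

Let $(R_1,R_2)\in\cR$ with $R_1+R_2=C$, and let $\delta\in(0,1)$. Apply
Lemmas~\ref{fano}, \ref{key} and~\ref{rigid}. We obtain a configuration
with at most $\eta n$ bad points such that $g=a+\tilde a$ satisfies
$\E|g+\phi(\lambda g)|\le\eta n$. Let $T_*$ be its marked set.

Suppose that $t\in T_*$, $g_t=\phi(\lambda g)_t$ and $o(a_t)=1$. By
(\ref{phi}), $o(g_t)=0$ and $c(g_t)=e^1(g_t)$. Thus $o(\tilde a_t)=1$.
Since $X$ has no prohibited letter and $\tilde a$ has the law of $a$, we
have $c(a_t)=c(\tilde a_t)=0$, and so $e^1(\tilde a_t)=e^1(a_t)$. It
follows that
\[
\sum_{t\in T_*}\Pr\bigl(o(a_t)=1,\ e^1(\tilde a_t)\ne e^1(a_t)\bigr)\le\eta n .
\]
On the other hand, Lemma~\ref{key}(1) gives
$\sum_t[1-H(e^1(\tilde a_t)|a)]\le\delta n$. By the inequalities of Pinsker
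and Jensen,
\[
\sum_t\E\,\Bigl|\Pr\bigl(e^1(\tilde a_t)\ne e^1(a_t)\,\big|\,a\bigr)-\tfrac12\Bigr|
\le n\sqrt\delta .
\]
Hence $\sum_{t\in T_*}\Pr(o(a_t)=1)\le2(\eta+\sqrt\delta)n$, and by the
concavity of $h_b$, $\sum_{t\in T_*}H(o(a_t))\le\eta n$.

For $t\in T_*$ we use $H(X_t)\le\log|G|-1+H(o(a_t))$. For the other $t$ we
use $H(X_t)\le\log|G\setminus\Gamma|=\log|G|-\log\frac43$. Since
$H(X)\ge J+n(R_1-\delta)$, we get
\[
R_1\le C-\log\tfrac43-\tfrac{|T_*|}{n}\log\tfrac32+\eta .
\]
As $\delta\to0$ the fraction of bad points tends to zero, so
$\liminf|T_*|/n\ge\theta(\sT)$. Therefore $R_1\le R^*$. Together with
Section~\ref{sec:code}, Lemma~\ref{fano} and Proposition~\ref{univ}, this
proves Theorem~\ref{th1}. \qed

\section{Concluding Remarks}\label{sec4}

The two-user public embedding problem has no computable solution in
general, even for independent uniform covertexts and a noiseless attack.
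The obstacle lies on the converse side. In the system of
Theorem~\ref{th1}, group codes found by exhaustive search approach the
whole face of maximal sum rate, but no computable family of outer bounds
locates the end of that face.

The groups used here are very large, and the distortion measures are
adapted to them. Our results do not cover Hamming distortion, abelian
groups or Gaussian systems. The sum capacity of the system in
Theorem~\ref{th1} is computable, and we do not know whether a fixed group
system can have a noncomputable sum capacity.

\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{th2}}\label{appA}

Let $\sT$ and $\gamma$ be given by Lemma~\ref{AL}. Construct $G,K_1,K_2$
as in Section~\ref{sec:sys}, but take $\Gamma=\emptyset$. The proofs of
Lemmas~\ref{fano}--\ref{rigid} do not depend on the choice of $\Gamma$.

If the machine halts, there is a configuration with no bad point.
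Section~\ref{sec:code}, with $\mathcal G=G^n$, shows that every pair with
$R_1+R_2\le C$ lies in $\cR$. Lemma~\ref{fano} gives the reverse
inclusion.

Compute a rational $\delta\in(0,1)$ for which the bound in
Lemma~\ref{rigid} on the fraction of bad points is less than $\gamma$. If
the machine does not halt, no $\delta$-scheme exists, so
$R_1+R_2\le C-\delta$ on $\cR$ by Lemma~\ref{fano}.

Finally, output the system $(G^j,K_1^j,K_2^j)$ with
$j=\lceil k/\delta\rceil$. Its codes of length $n$ are the codes of length
$jn$ for $(G,K_1,K_2)$, and the distortion vanishes asymptotically in one
system exactly when it does in the other. So $\cR$, $C$ and the gap
$\delta$ are all multiplied by $j$. \qed

\section{Proof of Proposition \ref{univ}}\label{appB}

We build one rule that runs the test of the $i$-th Turing machine on a
fraction $2^{-i}$ of its points. Geometrically decreasing shares are used
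in a similar way for tilings in \cite{HM} and for subspaces in
\cite{Wyd}.

A set of arrays $\Z^d\to\mathcal I$, with $\mathcal I$ finite, is an
\emph{effective subshift} if it is defined by forbidding all translates of
a computable list of finite patterns. It is of \emph{finite type} if the
list is finite.

\begin{lemma}[{\cite{Hochman}; see also \cite[Theorem 3.1]{AS}}]\label{sim}
For every effective subshift $\mathbf X\subseteq\mathcal I^{\Z^2}$ there
are $d\ge2$, a subshift of finite type
$\mathbf Z\subseteq\mathcal J^{\Z^d}$ and a map $\mathcal J\to\mathcal I$
such that $\mathbf X$ is exactly the set of letterwise images of the
restrictions of the arrays in $\mathbf Z$ to $\Z^2\times\{0\}$.
\end{lemma}

We also need a \emph{restriction estimate}. Let $\sT$ be unlabeled, and
suppose that in some configuration each generator sends at most $k$ points
of a subset $\Omega_0$ outside $\Omega_0$. Then at least
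$\beta(\sT)|\Omega_0|-O(k)$ points of $\Omega_0$ are bad. Indeed,
redefining the generators at those points gives permutations of
$\Omega_0$ and changes $O(k)$ patterns.

\medskip
\textit{Three generators.} Let $\sT$ be the rule of Lemma~\ref{AL} for the
$i$-th machine, $i\ge1$, with generators $s_0,\dots,s_{m-1}$. Adding
unused generators, assume $m\ge3$. We define an unlabeled rule $\sT_i$
with generators $\mathsf a,\mathsf b,\mathsf c$. Put
$\bar s_j=\mathsf b^{-j}\mathsf a\mathsf b^j$, and call $t$ \emph{active}
if $\mathsf ct=t$. A point $t$ is good if
\begin{enumerate}
\item one of the points $\mathsf b^jt$, $0\le j<m$, is active; and
\item if $t$ is active, then every $\bar s_jt$ is active and $t$ is good
for $\sT$ with generators $\bar s_j$.
\end{enumerate}
If $\sT$ has a configuration on $\Omega$ without bad points, then so has
$\sT_i$ on $\Omega\times\Z_m$. Take $\mathsf a(t,j)=(s_jt,j)$ and
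$\mathsf b(t,j)=(t,j+1)$, and let $\mathsf c$ fix the layer $j=0$ and
permute the other layers cyclically. Conversely, if a fraction $\epsilon$
of the points is bad for $\sT_i$, then a fraction at least
$(1-\epsilon)/m$ is active. The restriction estimate for the active set
gives $\beta(\sT)(1-\epsilon)/m=O(\epsilon)$. So $\beta_i=\beta(\sT_i)$
vanishes if and only if the $i$-th machine halts.

\medskip
\textit{Programs.} Write the condition that $t$ is good for $\sT_i$ in
conjunctive normal form, with literals $wt=t$ and $wt\neq t$. Encode it as
a string $P_i$ over the instruction alphabet $\mathcal I$ that consists of
the six \emph{letters}
$\mathsf a^{\pm1},\mathsf b^{\pm1},\mathsf c^{\pm1}$ and the symbols
\textsf{begin}, \textsf{fix}, \textsf{move}, \textsf{check},
\textsf{end}. A literal is written as the letters of $w$, in the order in
which they act, followed by \textsf{fix} or \textsf{move}. Each clause is
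followed by \textsf{check}, and the whole string is enclosed between
\textsf{begin} and \textsf{end}. By adding copies of the true clause
$1t=t$, we make the lengths $m_i$ of the $P_i$ strictly increasing. Put
$\omega_i=2^{-i}/m_i$.

Let $\mathbf X$ be the set of arrays in which, for every $i$, every
rectangle with $m_i$ columns and $2^i$ rows contains the first cell of a
horizontal copy of $P_i$. It is an effective subshift. It is nonempty, as
we may fill the rows whose index is an odd multiple of $2^{i-1}$ with
repetitions of $P_i$. Distinct copies of programs never overlap, because
\textsf{begin} and \textsf{end} occur only at their ends. Let $\mathbf Z$
be given by Lemma~\ref{sim}. We call its symbols \emph{tiles}.

\medskip
\textit{The rule.} The generators are
$h_1,\dots,h_d,\mathsf a,\mathsf b,\mathsf c,\mathsf r$, and we write
$h=h_1$. A label consists of a tile, a clause bit and a failure bit. The
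tile at $t$ determines an instruction $\iota(t)$. A point $t$ is good if
the following hold.
\begin{enumerate}
\item[(U1)] $h_jh_{j'}t=h_{j'}h_jt$ for all $j,j'$, and the array of tiles
at the points $h_1^{v_1}\cdots h_d^{v_d}t$ shows no forbidden pattern of
$\mathbf Z$ at the origin.
\item[(U2)] For $s\in\{\mathsf a,\mathsf b,\mathsf c\}$ we have
$\iota(st)=\iota(t)$, and $sht=hst$ unless $\iota(t)=\mathsf{end}$.
\item[(U3)] If $\iota(t)$ is a letter $s$, then
$\mathsf rt=sh\mathsf rh^{-1}t$. Otherwise $\mathsf rt=t$.
\item[(U4)] If $\iota(t)=\mathsf{begin}$, both bits are $0$. Otherwise
they are those of $h^{-1}t$, with these changes. The instruction
\textsf{fix} (\textsf{move}) sets the clause bit to $1$ if $\mathsf r$
fixes (moves) $h^{-1}t$. The instruction \textsf{check} sets the failure
bit to $1$ if the clause bit was $0$, and then resets the clause bit
to~$0$.
\end{enumerate}
A label is marked if its instruction is \textsf{end} and its failure bit
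is $1$. We claim that this rule has $\beta=0$ and
\begin{equation}\label{theta}
\theta=\sum_{i\ge1}\omega_i\beta_i .
\end{equation}

\textit{Lower bound.} Fix $I$, and let constants depend on $I$. Take a
configuration on $\Omega$ with a fraction $\epsilon$ of bad points. Call
$t$ \emph{deep} if $wt$ is good for all words $w$ up to a sufficiently
large length that depends on $I$. All but $O(\epsilon)|\Omega|$ points are
deep. For $i\le I$ let $\Omega_i$ be the set of $t$ for which the
instructions at $t,ht,\dots,h^{m_i-1}t$ spell $P_i$.

By (U1), the tiles around a deep point contain no forbidden pattern on a
large cube. By compactness they agree near its center with an array of
$\mathbf Z$. So one of the points $h_1^jh_2^{j'}t$ with $0\le j<m_i$ and
$0\le j'<2^i$ lies in $\Omega_i$. It follows that
$|\Omega_i|\ge(\omega_i-O(\epsilon))|\Omega|$.

Let $t\in\Omega_i$ be deep. By (U2) and induction on $j$, for every letter
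$s$ we have $st\in\Omega_i$ and $sh^jt=h^jst$ for $0\le j<m_i$. The same
holds with $t$ replaced by $wt$, for any string $w$ of at most $m_i$
letters. Number the positions of $P_i$ from $0$. Let $w_j=sw_{j-1}$ if
position $j$ holds a letter $s$, and $w_j=1$ otherwise. Then (U3) gives
$\mathsf rh^jt=h^jw_jt$ by induction on $j$. So $\mathsf r$ fixes $h^jt$
exactly when $w_j$ fixes $t$. By (U4), $h^{m_i-1}t$ is marked if and only
if $t$ is bad for $\sT_i$.

By the restriction estimate, $\Omega_i$ accounts in this way for at least
$(\omega_i\beta_i-O(\epsilon))|\Omega|$ marked points. The points obtained
for different $i$ are distinct, since reading back from \textsf{end} to
\textsf{begin} identifies the program. Letting $\epsilon\to0$ and then
$I\to\infty$ gives the inequality $\ge$ in (\ref{theta}).

\medskip
\textit{Upper bound.} Fix $I$. For each $i\le I$ choose a configuration
for $\sT_i$ with a fraction at most $\beta_i+1/I$ of bad points. By taking
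disjoint copies we may put all of them on the same set $\Omega'$. Restrict
an array of $\mathbf Z$ to a cube of side $M$, identified with $\Z_M^d$.
On $\Z_M^d\times\Omega'$ let $h_1,\dots,h_d$ be the coordinate shifts, and
give each point the tile of its cell.

For each $i\le I$ cut the planes of the cube parallel to
$\Z^2\times\{0\}$ into $m_i\times2^i$ rectangles. In each rectangle away
from the boundary select one copy of $P_i$ that starts there. As
$M\to\infty$ this selects $(\omega_i-o(1))M^d$ copies of $P_i$. The
selected copies are disjoint, so together they cover a fraction
$1-2^{-I}-o(1)$ of the cells.

Over position $j$ of a selected copy of $P_i$, let
$\mathsf a,\mathsf b,\mathsf c$ act on $\Omega'$ by the chosen
configuration for $\sT_i$, let $\mathsf r$ act as $w_j$, and set the bits
by (U4). Over all other cells let these generators act trivially and set
both bits to $0$. Every point over a covered cell away from the boundary
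is good. So the fraction of bad points is at most $2^{-I}+o(1)$, and the
fraction of marked points is at most
$\sum_{i\le I}\omega_i(\beta_i+1/I)$. Letting $M\to\infty$ and then
$I\to\infty$ proves $\beta=0$ and (\ref{theta}).

\medskip
\textit{Computability.} Searching through all configurations approximates
each $\beta_i$ from above, and $\sum_{i>I}\omega_i\le2^{-I}$. So $\theta$
is upper semicomputable, and so is $\theta-\omega_i\beta_i$, uniformly in
$i$. The $i$-th machine fails to halt exactly when
$\theta>\theta-\omega_i\beta_i$. Given rational lower bounds converging to
$\theta$, we could therefore list the machines that do not halt, and so
decide the halting problem. Hence $\theta$ is not lower semicomputable,
and it computes the halting problem. Conversely, every semicomputable
number is computable from the halting problem. \qed

\end{document}
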